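\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathbb{D}}
\newcommand{\Ent}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{An entropy formula for selecting an arm near a known target without monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many trials look for an arm whose outcome distribution is close to a known target. We ask how many patients this takes when the arms are numerous and no ordering or model links them. For multinomial outcomes and a target with positive components, the answer is a normalised sum of inverse divergences from the target, multiplied by one plus an entropy. When the arms are independent draws from an arbitrary population, one explicit design, told neither the population nor the tolerance, matches every design that is told both. This holds up to a constant factor in sample size and an arbitrarily small relative increase in tolerance, for all tolerances no smaller than the reciprocal of the competitor's sample size. When the entropy diverges, suitable tuning brings the factor to one and we obtain the optimal success probability. A similar formula holds for a fixed list with a separated target arm, in the worst case over orderings and sublists. If the population has a continuous positive density near the target, the optimal divergence after $N$ patients is of order $1/N$ for binary outcomes and $N^{-2/(d-1)}$ for $d\ge4$ categories. For three categories it is asymptotically $(\log N\log\log N)/N$ times a standard exponential variable.
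\end{abstract}

\section{Introduction}

Early phase clinical trials compare doses, combinations or schedules in order to find one whose outcome probabilities are close to a prescribed vector $\gamma$. Standard designs share information between arms through a monotone model \citep{crm} or a set of candidate orderings \citep{pocrm}. Both become hard to justify as the number of arms grows. \citet{mj} therefore proposed to judge each arm only by its own estimated divergence from $\gamma$. They studied consistency for a fixed number of arms, and their simulations suggest that little is lost relative to model-based designs. Two questions remain. How many patients are needed when there are many unordered arms? Can one design attain that number in every scenario?

For a fixed number of arms, \citet{gmr} found the complexity of dose ranging, with and without monotonicity, as the error probability tends to zero, and \citet{akr} analysed sequential halving. At a fixed error probability a further term appears. For selection of the largest Gaussian mean, \citet{cl} conjectured that it is an entropy of the gaps. After the work of \citet{clq}, the conjecture was proved by \citet{akl}; see also \citet{yzz}. These results hold up to constant factors and concern procedures that are correct on every instance. Their instance-independent procedures pay an additional iterated logarithm term.

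Very large sets of arms are commonly modelled as samples from a population \citep{berry}. For the largest mean and populations with tail exponent $\beta$, \citet{cv} obtained the minimax rate when $\beta<2$, and the rate up to logarithmic factors when $\beta\ge2$. \citet{aaka} and \citet{gs} treat general populations with a quantile and an accuracy given in advance, and \citet{pilliat} studies adaptation to the population.

In this work we show that a known target allows both questions to be answered for every population. We give a sample size $T$, defined in \eqref{T}, that is necessary up to a constant even if the population is known, and sufficient for a design that knows only $N$ and $\gamma$. No logarithmic factor is lost and no regularity of the population is assumed. The comparison covers tolerances of at least $1/N$ and allows a small relative increase in the tolerance. When the entropy is large, the leading constant is exactly one and the optimal success probability is $1-e^{-N/T}$. To our knowledge, sharp constants have not been available for gap-entropy bounds. We then characterise the populations in which the parametric rate survives the loss of monotonicity. Our results use the target, so they do not contain those cited above for an unknown largest mean.

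Section~\ref{methods} defines $T$ and the design, and Section~\ref{main} states the optimality theorems. Section~\ref{examples} applies them to dose finding, and Section~\ref{disc} discusses their scope. Proofs are collected in the Appendix.

\section{Methods}\label{methods}

\subsection{Arms and divergences}

An outcome takes one of $d\ge2$ values, and an arm is a probability vector $\alpha=(\alpha^{(1)},\dots,\alpha^{(d)})$. Given the arms, outcomes are independent. The target $\gamma$ is fixed and has positive components. With $\KL$ the Kullback--Leibler divergence, put
\[
D(\alpha)=\KL(\alpha\|\gamma),\qquad \Gamma=\max_\alpha D(\alpha)=\max_x\log(1/\gamma^{(x)}).
\]
The unpenalised criterion of \citet{mj} is $\delta(\alpha)=\frac12\sum_x(\alpha^{(x)}-\gamma^{(x)})^2/\alpha^{(x)}$. Since $\delta/D\to1$ as $\alpha\to\gamma$, the rates and the limit law below also hold for $\delta$.

A \emph{design} assigns at most $N$ patients one at a time, using earlier outcomes and possibly randomisation. It then recommends an arm, whose probability vector is denoted by $\alpha^*$. We consider two settings. In a \emph{population} $G$, the arms $\alpha_1,\alpha_2,\dots$ are independent draws from $G$, so their labels carry no information. In a \emph{list}, the arms $\alpha_1,\dots,\alpha_m$ are fixed.

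\subsection{Sample size criterion}

Let $\mu$ be either $G$ or the counting measure of the list. Fix a tolerance $0<\eps\le\Gamma$, write $D_\eps=\max(D,\eps)$, and divide the arms into layers
\[
B_j=\{\alpha: e^j\eps\le D_\eps(\alpha)<e^{j+1}\eps\},\qquad j=0,1,\dots
\]
Define
\[
q=\mu(D\le\eps),\qquad H=\int\frac{d\mu}{D_\eps},\qquad w_j=\frac1H\int_{B_j}\frac{d\mu}{D_\eps},\qquad \Ent=\sum_jw_j\log\frac1{w_j}.
\]
If $q=0$, no design can meet the tolerance. Otherwise put
\begin{equation}\label{T}
h=H/q,\qquad T=T(\eps)=h\,(1+\Ent).
\end{equation}
Note that $h\ge1/\eps$. The quantity $\Ent$ is the analogue of the gap entropy of \citet{cl}.

\subsection{Assignment rules}

The \emph{adaptive screening} (AS) design has two tuning constants, $0<\xi\le1/10$ and $b\ge0$. Its \emph{checkpoints} are the integers obtained from $1$ by iterating $n\mapsto\lceil(1+\xi)n\rceil$.

\subsubsection{Stage I: Screening}

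Take the arms in order, and keep treating patients on the current arm. When its sample size reaches a checkpoint $n$, let $\hat p_n$ be its vector of observed frequencies. Let $M_n$ be the number of arms, including this one, that have received at least $n$ patients. The arm passes the checkpoint if
\begin{equation}\label{rule}
nD(\hat p_n)\le(1+\xi)\log\frac{N}{nM_n}+b .
\end{equation}
Otherwise move to the next arm. Stop after $\lfloor(1-\xi)N\rfloor$ patients or at the end of the list. Let $\tau_i$ be the number of patients given to arm $i$ in this stage.

\subsubsection{Stage II: Selection}

For $k=0,1,\dots,\lfloor\log_2N\rfloor$ in turn, hold a knockout tournament. Its entrants are the arms with $2^k\le\tau_i<2^{k+1}$ and the most recent winner, if there is one. Empty tournaments are skipped. In round $l=0,1,\dots$ the remaining arms are paired, with at most one bye. Each paired arm receives $s_k\lceil(3/2)^l\rceil$ new patients, where $s_k=\lfloor\xi2^k/48\rfloor$. The arm with the smaller $D(\hat p)$ on these patients advances. Ties, and matches with $s_k=0$, are decided arbitrarily. Recommend the last winner, or the first arm if there is none.

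A tournament with $u$ entrants has at most $2u/2^l$ players in round $l$, so it uses at most $16us_k$ patients. Since $\sum_i\tau_i\le N$ and $\sum_k2^k\le2N$, Stage II uses at most $\xi N$ patients.

\subsection{The design in context}

Rule I of \citet{mj}, without penalty, allocates in proportion to $1/\delta$. With $D_\eps$ in place of $\delta$, the weight $w_j$ is the share that this rule would give to layer $j$, and $\Ent$ is the entropy of those shares. The left side of \eqref{rule} is the likelihood ratio form of their penalised criterion $n^{2\kappa-1}\delta(\hat p_n)$ at $\kappa=1$, an endpoint that they exclude.

The right side of \eqref{rule} provides the adaptation. If many arms survive to sample size $n$, that sample size is expensive, and the test there becomes stricter. Thresholds of the form $\log(N/n)$ go back to \citet{lai}. \citet{lattimore} lets such thresholds depend on the sample sizes of other arms, and \citet{clq} divide the error probability between rounds according to their cost. The tournaments follow \citet{feige} and \citet{emm}.

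\section{Optimality and asymptotic behaviour}\label{main}

For $\zeta\in(0,1)$ and a constant $C$, write
\[
T^+=h\{(1+\zeta)\Ent+C\},\qquad
T^-=h\max\Bigl\{(1-\zeta)\Ent-C,\ \frac1C\Bigr\}-\frac C\eps .
\]

\begin{theorem}\label{pop}
For every $\zeta\in(0,1)$ there are $\xi$, $b$ and $C$, depending only on $\zeta$ and $\gamma$, such that the following hold for all populations $G$, all $N$, and all $0<\eps\le\Gamma$ with $q>0$.

\noindent\textbf{(a)} The AS design satisfies
\[
\PP\{D(\alpha^*)\le(1+\zeta)\eps\}\ge1-e^{-N/T^+}-\zeta .
\]
\textbf{(b)} If $T^->0$, every design, including those that depend on $G$ and $\eps$, satisfies
\[
\PP\{D(\alpha^*)\le\eps\}\le1-e^{-N/T^-}+\zeta .
\]
\end{theorem}

For a list, the quantity of interest is the probability of correct selection (PCS).

\begin{theorem}\label{list}
The constants in Theorem~\ref{pop} can be chosen so that the following also hold. Suppose that a list has one arm with $D\le\eps$, called the target arm (TA), and that all its other arms have $D>(1+\zeta)\eps$. Compute $T^\pm$ from this list.

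\noindent\textbf{(a)} On every sublist containing the TA, taken in uniformly random order, the AS design has $\mathrm{PCS}\ge\min(1,N/T^+)-\zeta$. If $N\ge T^+$, then $\mathrm{PCS}\ge1-\zeta$ for every order.

\noindent\textbf{(b)} If $T^->0$, then for every design, including those tailored to the full list, there is an ordering of a sublist containing the TA on which $\mathrm{PCS}\le\max(\zeta,N/T^-)$.
\end{theorem}

Because $h\ge1/\eps$, we have $T^\pm/T\to1\pm\zeta$ along any sequence of problems with $\Ent\to\infty$. As $\zeta$ is arbitrary, the optimal success probability in a population is then
\[
1-e^{-N/T}+o(1).
\]
More precisely, no design exceeds this value at tolerance $\eps$, and the suitably tuned AS design attains it at tolerance $(1+o(1))\eps$. For lists with $\Ent\to\infty$ in which $D/\eps$ stays above a constant greater than one on all arms but the TA, the minimax PCS over orderings and sublists is $\min(1,N/T)+o(1)$.

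The next theorem needs neither a large entropy nor a particular tuning.

\begin{theorem}\label{oracle}
Fix any tuning $(\xi,b)$ and any $\zeta\in(0,1)$. There is $C=C(\zeta,\xi,b,\gamma)$ such that the following hold for every population and every $0<\eps\le\Gamma$ with $q>0$.

\noindent\textbf{(a)} If some design with $N_0\ge1/\eps$ patients has $\PP\{D(\alpha^*)\le\eps\}\ge\zeta$, then $T\le CN_0$.

\noindent\textbf{(b)} If $N\ge CT$, the AS design has $\PP\{D(\alpha^*)\le(1+\zeta)\eps\}\ge1-\zeta$.
\end{theorem}

Thus, if a design that knows $G$ reaches a tolerance $\eps\ge1/N_0$ with even a small fixed probability, the AS design reaches $(1+\zeta)\eps$ with high probability using $C^2N_0$ patients.

\section{Examples}\label{examples}

Suppose that a regimen $z$ has outcome probabilities $F(z)$ and that regimens are drawn at random from a region. Then $G$ is the law of $F(z)$. It is unchanged by a measure-preserving rearrangement of the regimens, however far from monotone the result may be. The lower bounds in this section concern designs that make no use of the values $z$.

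For comparison, suppose that $z$ has $d-1$ coordinates and that $F$ meets the smoothness and stability conditions of \citet{pj}. Averaged stochastic approximation then gives $ND(\alpha^*)\Rightarrow\frac12\chi^2_{d-1}$. We call $1/N$ the parametric rate.

\subsection{Populations with the parametric rate}

Write $q(u)=G(D\le u)$.

\begin{theorem}\label{iff}
For any population $G$ the following are equivalent.

\noindent\textbf{(i)} Some sequence of designs, possibly depending on $G$, has $D(\alpha^*)=O_\PP(1/N)$.

\noindent\textbf{(ii)} The AS design with any fixed tuning has $D(\alpha^*)=O_\PP(1/N)$.

\noindent\textbf{(iii)} There is $K<\infty$ such that $\eps\int_\eps^\infty q(u)u^{-2}\,du\le Kq(\eps)$ for all $\eps>0$.
\end{theorem}

Condition (iii) holds if $q(u)\asymp u^s$ near zero for some $0\le s<1$. Take, for instance, a binary outcome, doses drawn uniformly from a compact interval, and a continuously differentiable toxicity curve. If the curve meets the target, and has non-zero slope wherever it does so, then $s=1/2$.

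\subsection{The number of outcome categories}

Call $\eps_N$ the \emph{optimal rate} if the AS design with any fixed tuning has $D(\alpha^*)=O_\PP(\eps_N)$, and
\[
\lim_{x\downarrow0}\limsup_{N\to\infty}\ \sup_{\rm designs}\PP\{D(\alpha^*)\le x\eps_N\}=0 .
\]

\begin{theorem}\label{dim}
Suppose that $G$ has a continuous positive density in a neighbourhood of $\gamma$ in the simplex.

\noindent\textbf{(a)} The optimal rate is
\[
\eps_N=\begin{cases}1/N,&d=2,\\ (\log N\log\log N)/N,&d=3,\\ N^{-2/(d-1)},&d\ge4.\end{cases}
\]
\textbf{(b)} If $d=3$, then $\sup_{\rm designs}\PP\{D(\alpha^*)\le x\eps_N\}\to1-e^{-x}$ for every $x>0$. With a tuning that depends only on $N$ and $\gamma$, the AS design attains this limit for all $x$ and all such $G$.
\end{theorem}

For a binary endpoint, giving up the model therefore costs only a constant factor. Three categories arise in Phase I/II trials \citep{mj2}. Since $\frac12\chi^2_2$ is standard exponential, the best unordered design with $N$ patients then has the same limit law as stochastic approximation with $N/(\log N\log\log N)$ patients, whatever the density and the target. With four or more categories the cost is a power of $N$.

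\section{Discussion}\label{disc}

A known target lets each arm be tested without reference to the other arms' outcomes. The remaining choice is how strict the test should be at each sample size. The counts $M_n$ suffice to make that choice optimally up to a constant in every population, and with the best constant when the entropy is large. Theorem~\ref{dim} supports the model-free approach of \citet{mj} for binary endpoints, and shows that a correct model becomes more valuable as categories are added.

The results have limits. The constants have not been optimised and the entropy grows slowly, so the sharp formulas are not approximations for a trial of twenty patients. The design has no safety constraint, and targets on the boundary of the simplex are excluded. Accuracy is relative to the distance from $\gamma$, so arms whose divergences differ by a factor below $1+\zeta$ need not be separated. For lists, the lower bound is a worst case over sublists as well as orderings. When the entropy is bounded, we do not identify the optimal constant.

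\appendix
\section{Proofs}

The positive constants $c$ and $C$ may change from line to line. Until the proof of Theorem~\ref{iff}, they depend only on $\gamma$ and on $\xi,b,\eta,\zeta$, and never on the arms, $N$ or $\eps$.

Put $L(\alpha)=\log(1/w_j)$ for $\alpha\in B_j$, so that $\int L/D_\eps\,d\mu=H\Ent$. Since $D_\eps\ge e^j\eps$ on $B_j$ and $w\log^2w\le4/e^2$ on $[0,1]$,
\begin{equation}\label{second}
\int\frac{d\mu}{D_\eps^2}\le\frac H\eps,\qquad
\int\frac{L^2}{D_\eps^2}\,d\mu\le\frac H\eps\sum_je^{-j}w_j\log^2w_j\le\frac H\eps .
\end{equation}
We also use the following form of $\log z\le z$:
\begin{equation}\label{gibbs}
\log(1/w)\le v+e^{-v}/w\qquad(w>0,\ v\in\mathbb R).
\end{equation}

\subsection*{Performance of the design on a fixed sequence of arms}

For an outcome $X$ of arm $\alpha$, let $Y=\log(\alpha^{(X)}/\gamma^{(X)})$, and let $\Lambda_n$ be the sum of $Y$ over $n$ outcomes. Then $\EE Y=D(\alpha)$ and
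\begin{equation}\label{decomp}
nD(\hat p_n)=n\KL(\hat p_n\|\alpha)+\Lambda_n .
\end{equation}
Theorem I.3 of \citet{agrawal} states that, for all $n$ and $\alpha$,
\begin{equation}\label{mgf}
\EE\exp\{s\,n\KL(\hat p_n\|\alpha)\}\le(1-s)^{-(d-1)},\qquad 0\le s<1 .
\end{equation}

\begin{lemma}\label{basic}
Write $D=D(\alpha)$ and $Z=\sup_{n\ge0}\{(1-\xi)nD-\Lambda_n\}$. Uniformly in $\alpha$,
\[
\EE Y^2\le CD,\qquad \EE Z\le C,\qquad \EE\bigl|\sqrt{D(\hat p_n)}-\sqrt D\bigr|\le C/\sqrt n ,
\]
where $C$ depends only on $\xi$ and $\gamma$.
\end{lemma}

\begin{proof}
On $[0,e^\Gamma]$ we have $\max(u,\sqrt u)\log^2u\le C(u\log u-u+1)$. Indeed, both sides are continuous and vanish to second order at $1$, and the right side is positive elsewhere. Taking $u=\alpha^{(x)}/\gamma^{(x)}$ and averaging under $\gamma$ gives $\EE[Y^2\max(1,e^{-Y/2})]\le CD$. This proves the first bound.

By Taylor's formula, for a sufficiently small $\lambda=\lambda(\xi,\gamma)\in(0,1/2]$,
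\[
\EE e^{-\lambda Y}\le1-\lambda D+C\lambda^2D\le e^{-\lambda(1-\xi)D}.
\]
Hence $\exp[\lambda\{(1-\xi)nD-\Lambda_n\}]$ is a supermartingale and $\PP(Z>z)\le e^{-\lambda z}$. This proves the second bound.

Finally, \eqref{decomp} gives
\[
\bigl|\sqrt{D(\hat p_n)}-\sqrt D\bigr|\le\sqrt{\KL(\hat p_n\|\alpha)}+|\Lambda_n/n-D|/\sqrt D,
\]
where the last term is omitted if $D=0$. Apply \eqref{mgf} and the first bound.
\end{proof}

\begin{lemma}\label{select}
Condition on the arms and on Stage I. For every arm $i$ with $\tau_i\ge1$,
\[
\EE\bigl(\sqrt{D(\alpha^*)}-\sqrt{D(\alpha_i)}\bigr)^+\le C(\xi,\gamma)/\sqrt{\tau_i}.
\]
\end{lemma}

\begin{proof}
Let $2^k\le\tau_i<2^{k+1}$. If $s_k=0$, then $\tau_i<96/\xi$ and the claim follows from $D\le\Gamma$. Otherwise $s_{k'}\ge\xi2^{k'}/96$ for all $k'\ge k$.

In one round, the smallest value of $\sqrt D$ among the remaining arms increases by at most the sum of the two estimation errors in the match of the best remaining arm. By Lemma~\ref{basic}, its expected increase during tournament $k'$ is at most $C\sum_l\{s_{k'}(3/2)^l\}^{-1/2}\le C2^{-k'/2}$. Arm $i$ enters tournament $k$, and every winner enters the next one. Sum over $k'\ge k$.
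\end{proof}

\begin{lemma}\label{screen}
For $\eta\in(0,1)$ there are $b_0,C_0\ge1$, depending only on $\xi,\eta,\gamma$, with the following property. Fix a sequence of arms, write $D_i=D(\alpha_i)$, and let $I$ be the first index with $D_I\le\eps$. Let $0<N'\le N$ and suppose that $b':=b+(1+\xi)\log(N/N')\ge b_0$. If
\begin{equation}\label{budget}
\Sigma:=\sum_{i<I}\frac{L(\alpha_i)+C_0b'}{D_i}+\frac{C_0b'}\eps\le(1-8\xi)N',
\end{equation}
then the AS design has $\PP\{D(\alpha^*)\le(1+\eta)\eps\}\ge1-\eta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{select} and Markov's inequality, there is $a=a(\xi,\eta,\gamma)$ such that the conditional failure probability is at most $\eta/3$ whenever $\tau_I\ge a/\eps$. It remains to show that $\PP(\tau_I<a/\eps)\le2\eta/3$. The threshold in \eqref{rule} equals $(1+\xi)\log\{N'/(nM_n)\}+b'$. Give each arm an infinite sequence of potential Stage I outcomes, and let $Z_i$ be the corresponding variable of Lemma~\ref{basic}.

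\emph{Step 1: the cost of the arms before $I$.} For $i<I$, let $\nu_i$ be the last checkpoint that arm $i$ passes, or $0$ if there is none. Then $\tau_i\le(1+\xi)\nu_i+1$. If $\nu_i\ge1$, let $r_i$ be the value of $M_{\nu_i}$ at that moment. Arms with the same $\nu_i$ have different $r_i$. By \eqref{decomp},
\begin{equation}\label{passed}
(1-\xi)\nu_iD_i-Z_i\le(1+\xi)\log\frac{N'}{\nu_ir_i}+b' .
\end{equation}
Call arm $i$ \emph{slow} if
\[
\nu_iD_i>\frac{L(\alpha_i)}{1-4\xi}+\frac{Z_i+b'}\xi .
\]
A slow arm in $B_j$ has $Z_i+b'<\xi\nu_iD_i$ and $\nu_ie^{j+1}\eps>1$. For such an arm, \eqref{passed} yields
\[
\log\frac{N'}{\nu_ir_i}\ge(1-3\xi)\nu_iD_i=(1-4\xi)\nu_iD_i+\xi\nu_iD_i\ge\log\frac1{w_j}+b'+\xi\nu_ie^j\eps .
\]
The number of slow arms in $B_j$ with $\nu_i=n$ is at most the largest of their $r_i$. Their values $\nu_i$ therefore add up to at most $N'w_j\exp(-b'-\xi ne^j\eps)$. Sum over the checkpoints $n>1/(e^{j+1}\eps)$ and then over $j$. For large $b_0$ this gives
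\[
\sum_{i\ {\rm slow}}\nu_i\le N'e^{-b'}\sum_{k\ge0}\exp\{-\xi(1+\xi)^k/e\}\le\xi N' .
\]
Consequently, on every sample path,
\[
\sum_{i<I}\tau_i\le2\xi N'+\sum_{i<I}\Bigl[1+\frac{1+\xi}{D_i}\Bigl\{\frac{L(\alpha_i)}{1-4\xi}+\frac{Z_i+b'}\xi\Bigr\}\Bigr].
\]
With probability at least $1-\eta/3$ we have $\sum_{i<I}Z_i/D_i\le(C/\eta)\sum_{i<I}1/D_i$. Also $1\le\Gamma/D_i$ and $1\le\Gamma/\eps$. Hence, if $C_0$ is large, then with that probability
\begin{equation}\label{room}
\sum_{i<I}\tau_i+\frac a\eps+2\le2\xi N'+\frac{1+\xi}{1-4\xi}\Sigma\le(1-\xi)N' .
\end{equation}

\emph{Step 2: arm $I$ is retained.} Condition on a history of the earlier arms for which \eqref{room} holds. Arm $I$ is then started with at least $a/\eps+1$ patients left in Stage I. The counts $M_n=1+\#\{i<I:\tau_i\ge n\}$ that it will meet are fixed. The checkpoints up to any $t$ add up to at most $2t/\xi$. Summing over checkpoints, we obtain
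\[
\sum_{n\le a/\eps}nM_n\le\frac2\xi\Bigl(\frac a\eps+\sum_{i<I}\tau_i\Bigr)\le\frac{2N'}\xi .
\]
By \eqref{decomp}, failure at checkpoint $n$ requires
\[
n\KL(\hat p_n\|\alpha_I)>(1+\xi)\log\frac{N'}{nM_n}+\frac{b'}2\qquad\text{or}\qquad\Lambda_n>\frac{b'}2 .
\]
By \eqref{mgf} with $s=1/(1+\xi)$, the first event has probability at most $(1+1/\xi)^{d-1}e^{-b'/4}nM_n/N'$. For $n\le a/\eps$, the variable $\Lambda_n$ has mean at most $a$ and variance at most $Ca$. By Kolmogorov's inequality, the second event occurs for some such $n$ with probability at most $Ca/(b'/2-a)^2$, provided that $b_0>2a$. For large $b_0$ the total is at most $\eta/3$. If arm $I$ passes all these checkpoints, then $\tau_I\ge a/\eps$.
\end{proof}

\subsection*{Proof of Theorems \ref{pop}(a), \ref{list}(a) and \ref{oracle}(b)}

Let $x\ge\eta$, with $x\le1$ in the case of a list. In a population, let $J$ consist of the first $\lfloor x/q\rfloor$ arms and put $\psi(x)=1-e^{-x}$. In a sublist, generate the order by independent uniform marks on $[0,1]$, let $J$ consist of the arms other than the TA with marks below $x$, and put $\psi(x)=x$. In both cases, with probability at least $\psi(x)$ every arm before $I$ belongs to $J$.

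The sum $\sum_JL/D_\eps$ has independent terms. Its mean is at most $xh\Ent$, and by \eqref{second} its variance is at most $xh/\eps\le xh^2$. The sum $\sum_J1/D_\eps$ has mean at most $xh$. By the inequalities of Chebyshev and Markov, with probability at least $1-2\eta$,
\[
\sum_J\frac L{D_\eps}\le xh\Ent+h\sqrt{x/\eta}\le xh\Ent+\frac{xh}\eta,\qquad\sum_J\frac1{D_\eps}\le\frac{xh}\eta .
\]
Also $1/\eps\le xh/\eta$. Apply Lemma~\ref{screen} conditionally on the sequence of arms. It shows that if $b'\ge b_0$ and
\begin{equation}\label{enough}
xh(\Ent+3C_0b'/\eta)\le(1-8\xi)N',
\end{equation}
then $\PP\{D(\alpha^*)\le(1+\eta)\eps\}\ge\psi(x)-3\eta$. For $x<\eta$ this conclusion is trivial.

For Theorems~\ref{pop}(a) and \ref{list}(a), take $\xi=\zeta/16$, $\eta=\zeta/3$, $b=b_0$, $N'=N$ and $C\ge6C_0b_0/\eta$. Since $(1-\zeta/2)(1+\zeta)\ge1$, condition \eqref{enough} holds for all $x\le N/T^+$. For a list with $x=1$, the set $J$ contains all arms but the TA, so the argument applies to every order.

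For Theorem~\ref{oracle}(b), take $\eta=\zeta/4$, $x=\log(1/\eta)$ and $N'=e^{-b_0}N$. Then $b'=b+(1+\xi)b_0$, and \eqref{enough} follows from $N\ge CT$. \qed

\subsection*{A lower bound for one arm}

Let $\PP_\alpha$ describe independent outcomes from one arm $\alpha$. The filtration may contain, at time $0$, independent randomness whose law does not depend on $\alpha$. Let $\sigma$ be a bounded stopping time, let $F\in\mathcal F_\sigma$, and put $p=\PP_\alpha(F)$ and $p'=\PP_{\alpha'}(F)$. For $\alpha'$ with positive components, Wald's identity and the data processing inequality give
\begin{equation}\label{change}
\KL(\alpha\|\alpha')\,\EE_\alpha\sigma\ge p\log\frac p{p'}-p+p'\ge(\sqrt p-\sqrt{p'})^2 .
\end{equation}

The next lemma uses disjoint windows of sample sizes, as in \citet{farrell} and \citet{clq}. We need a sharp constant and a bound proportional to $\rho$, however small $\rho$ may be, because a design may discard most of the good arms it meets.

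\begin{lemma}\label{one}
Let $0<\eta\le1/24$, let $\tau$ be a bounded stopping time and let $A\in\mathcal F_\tau$. Let $D(\beta)\le\eps$ and $\rho=\PP_\beta(A)$. For every measure $\mu'\le\mu$,
\begin{align}
\int\EE_\alpha\tau\,d\mu'&\ge c\rho\int\frac{d\mu'}{D_\eps}-\frac C\eps\int\PP_\alpha(A)\,d\mu',\label{one1}\\
(1+8\eta)\int\EE_\alpha\tau\,d\mu'&\ge\rho\int\frac L{D_\eps}\,d\mu'-C\rho H-\frac C\eps\int\PP_\alpha(A)\,d\mu',\label{one2}
\end{align}
where $c$ and $C$ depend only on $\eta$ and $\gamma$.
\end{lemma}

\begin{proof}
We may assume that $\rho>0$. Put
\[
U=\{\alpha:\PP_\alpha(A)>\eta\rho\},\qquad \ell(\alpha)=D_\eps(\alpha)\,\EE_\alpha\tau/\rho .
\]
Then
\begin{equation}\label{U}
\rho\,\mu'(U)\le\eta^{-1}\int\PP_\alpha(A)\,d\mu' .
\end{equation}
As $\alpha,\alpha'\to\gamma$, we have $\KL(\alpha\|\alpha')\sim\frac12\sum_x(\alpha^{(x)}-\alpha'^{(x)})^2/\gamma^{(x)}$, which is a squared norm. By the triangle inequality there are $\eps_0\le1$ and $j_0\ge1$, depending only on $\eta$ and $\gamma$, with two properties. If $D_\eps(\alpha)\le\eps_0$, then $\KL(\alpha\|\beta)\le5D_\eps(\alpha)$. If also $D(\alpha)\ge e^{j_0}\eps$, then
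\begin{equation}\label{local}
\max\{\KL(\alpha\|\beta),\KL(\beta\|\alpha)\}\le(1+\eta)D(\alpha).
\end{equation}

\emph{Step 1: proof of \eqref{one1}.} Let $\alpha\notin U$. If $D_\eps(\alpha)\le\eps_0$, then \eqref{change} with $F=A$ gives $\ell(\alpha)\ge(1-\sqrt\eta)^2/5$. Otherwise use
\[
\EE_\alpha\tau\ge\PP(\tau\ge1)\ge\PP_\beta(A)-\PP_\alpha(A)\ge(1-\eta)\rho .
\]
In both cases $\ell(\alpha)\ge c$. Integrate over the complement of $U$, and use \eqref{U} and $D_\eps\ge\eps$.

\emph{Step 2: few layers are cheap.} Let $\ell_j$ be the infimum of $\ell$ on $B_j\setminus U$, with $\inf\emptyset=\infty$. We claim that
\begin{equation}\label{count}
\#\{j:\ell_j<u\}\le Ce^{(1+7\eta)u}\qquad(u\ge1).
\end{equation}
At most $C$ non-empty layers have $j<j_0$ or $e^{j+1}\eps>\eps_0$, and we set them aside. Put $Q=24u^2/\eta^3$. Among the other layers with $\ell_j<u$, greedily select layers whose indices differ by at least $1+\log Q$. If $k$ are selected, the left side of \eqref{count} is at most $C+k(2+\log Q)$.

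Suppose that $k\ge2$. Choose points $\theta_1,\dots,\theta_k\notin U$ in the selected layers such that $\ell(\theta_i)\le u$ and $D_{i+1}\le D_i/Q$, where now $D_i=D(\theta_i)$. Write $\PP_i$ for $\PP_{\theta_i}$ and put $t_i=\lceil u/(\eta D_i)\rceil$. Then $1/D_i\le t_i\le2u/(\eta D_i)$, and Markov's inequality gives $\PP_i(\tau>t_i)\le\eta\rho$. By \eqref{change} and \eqref{local},
\begin{equation}\label{tail}
\PP_\beta(\tau>n)\le2\PP_i(\tau>n)+4u\rho\qquad\text{for all }n .
\end{equation}
Summing over $0\le n<t_i$ gives $\EE_\beta(\tau\wedge t_i)\le6u\rho t_i$. Hence, for $i<k$,
\[
\KL(\beta\|\theta_{i+1})\,\EE_\beta(\tau\wedge t_i)\le\frac{2D_i}Q\cdot\frac{12u^2\rho}{\eta D_i}=\eta^2\rho .
\]
The event $F=A\cup\{\tau>t_i\}$ belongs to $\mathcal F_{\tau\wedge t_i}$ and has $\PP_\beta(F)\ge\rho$. So \eqref{change} gives $\PP_{i+1}(F)\ge(1-\eta)^2\rho$. Under $\PP_{i+1}$, each of the events $A$ and $\{\tau>t_{i+1}\}$ has probability at most $\eta\rho$. Therefore the window $W_i=\{t_i<\tau\le t_{i+1}\}$ satisfies
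\[
\PP_{i+1}(W_i)\ge(1-4\eta)\rho .
\]
The first inequality of \eqref{change}, with $\sigma=\tau$, now gives
\[
\log\frac{\PP_{i+1}(W_i)}{\PP_\beta(W_i)}\le1+\frac{(1+\eta)u}{1-4\eta}\le1+(1+6\eta)u .
\]
Thus $\PP_\beta(W_i)\ge\frac14\rho e^{-(1+6\eta)u}$. The windows are disjoint subsets of $\{\tau>t_1\}$, which has $\PP_\beta$-probability at most $5u\rho$ by \eqref{tail}. Hence $k-1\le20ue^{(1+6\eta)u}$, and \eqref{count} follows.

\emph{Step 3: proof of \eqref{one2}.} Summing \eqref{count} over unit intervals of $u$ gives the Kraft-type inequality $\sum_je^{-(1+8\eta)\ell_j}\le C$. Apply \eqref{gibbs} with $w=w_j$ and $v=(1+8\eta)\ell_j$, and use $\int_{B_j}d\mu'/D_\eps\le Hw_j$. This gives
\[
\int_{U^c}\frac L{D_\eps}\,d\mu'\le\frac{1+8\eta}\rho\int\EE_\alpha\tau\,d\mu'+CH .
\]
Apply \eqref{gibbs} again with $v=j$. Since $j/D_\eps\le1/\eps$ on $B_j$,
\[
\int_U\frac L{D_\eps}\,d\mu'\le\frac{\mu'(U)}\eps+2H .
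\]
Add the two bounds, multiply by $\rho$ and use \eqref{U}.
\end{proof}

\subsection*{Proof of Theorem \ref{pop}(b)}

Take $\eta=\zeta/24$. For one arm drawn from $G$, let $\pi_n$ be the posterior probability of $\{D\le\eps\}$ after $n$ outcomes, and let $\sigma=\inf\{n\ge0:\pi_n\ge\eta\}$. Let $\tau\le\sigma$ be a bounded stopping time and $A=\{\tau=\sigma\}$. Since $\EE[\pi_\tau1_A]=\int_{D\le\eps}\PP_\alpha(A)\,dG$, there is $\beta$ with $D(\beta)\le\eps$ for which $\rho=\PP_\beta(A)$ satisfies
\[
q\rho\ge\EE[\pi_\tau1_A]\ge\eta\,\PP(A).
\]
Lemma~\ref{one} with $\mu'=G$ gives $\EE\tau\ge tq\rho$, where
\[
t=h\max\Bigl\{\frac\Ent{1+8\eta}-C,\ c\Bigr\}-\frac C\eps .
\]
As $\eps\le\Gamma$, the constant in $T^-$ can be chosen so that $T^-\le(1-\eta)t-1$. Assume that $T^->0$. Then, for every such $\tau$,
\begin{equation}\label{fair}
\EE[\pi_\tau1\{\tau=\sigma\}-\tau/t]\le0 .
\end{equation}
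Taking $\tau=0$ shows that $\sigma>0$.

We pass to many arms by charging $1/t$ for each patient, in the spirit of \citet{weber}. For a history $y$ of one arm, of length $n\le N$ with $n<\sigma$, put
\[
V(y)=\sup_{n\le\tau\le\sigma\wedge N}\EE\bigl[\pi_\tau1\{\tau=\sigma\}-(\tau-n)/t\mid y\bigr].
\]
If $n\ge\sigma$, put $V(y)=\pi_n$. Since $(\pi_n)$ is a martingale, $0\le V\le\pi_n$. By \eqref{fair}, $V=0$ on the empty history. Let $V'$ be the value after one more outcome. If $n\ge\sigma$, then $\EE[V'\mid y]=V$. If $n<\sigma\wedge N$, then $V<\eta$ and, by dynamic programming, $\EE[V'\mid y]\le V+1/t$. In both cases
\[
\EE[1-V'\mid y]\ge(1-V)\Bigl(1-\frac1{(1-\eta)t}\Bigr)\ge(1-V)e^{-1/T^-}.
\]

Now run any design, and let $\Pi$ be the product of $1-V$ over all arms at the end of the trial. Given the history of the trial, the arms are independent, and the posterior of each depends only on its own outcomes. Each patient changes one factor of the product, so $\EE\Pi\ge e^{-N/T^-}$.

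If the recommended arm has reached its time $\sigma$, the posterior probability of failure is its factor $1-V$, which is at least $\Pi$. Otherwise that probability exceeds $1-\eta$. Hence $\PP\{D(\alpha^*)>\eps\}\ge(1-\eta)e^{-N/T^-}$. \qed

\subsection*{Proof of Theorem \ref{list}(b)}

The use of random sublists follows \citet{clq}. Take $\eta=\zeta/24$ and let $\beta=\alpha_1$ be the TA. Here $h=H\ge1/\eps$. Put each $i\in\{2,\dots,m\}$ independently into $S$ with probability $1-\eta$, and otherwise into $R$.

Given $S$, run the design on the arms of $S$ and one test arm, in uniformly random order. Let $\tau_S$ be the sample size of the test arm, and let $A_S$ be the event that it is recommended. Regard all randomness other than the test arm's outcomes as known at time $0$. Then $\tau_S$ is a bounded stopping time and $A_S\in\mathcal F_{\tau_S}$. Put $\rho_S=\PP_\beta(A_S)$ and $\bar\rho=\EE\rho_S$. Since $\bar\rho$ is an average of the PCS over ordered sublists containing the TA, it suffices to bound $\bar\rho$.

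If the test arm is $\alpha_i$ with $i\in R$, the design is being run on $S\cup\{i\}$. For $i\notin s$ we have $\PP(S=s)=\frac\eta{1-\eta}\PP(S=s\cup\{i\})$. Every run uses at most $N$ patients and recommends one arm. Therefore
\[
\EE\sum_{i\in R}\EE_{\alpha_i}\tau_S\le\frac{\eta N}{1-\eta},\qquad
\EE\sum_{i\in R}\PP_{\alpha_i}(A_S)\le\frac\eta{1-\eta}.
\]
The sum $\sum_R1/D_\eps$ has mean $\eta(H-1/\eps)$. The sum $\sum_RL/D_\eps$ has mean at least $\eta(H\Ent-H)$, because $L(\beta)/\eps\le Hw_0\log(1/w_0)\le H$. By \eqref{second}, both have variance at most $H/\eps$. If $W$ denotes either sum, it follows that $\EE[\rho_SW]\ge\bar\rho\,\EE W-\sqrt{H/\eps}$.

Apply Lemma~\ref{one} with $\mu'$ the counting measure of $R$, and average over $S$. Since $1/\eps\le\sqrt{H/\eps}\le H$, we obtain
\[
CN\ge\bar\rho H-C\sqrt{H/\eps},\qquad\frac{1+8\eta}{1-\eta}N\ge\bar\rho H\Ent-CH .
\]
If $\bar\rho>\zeta$, divide by $\bar\rho$ and use $C\sqrt{H/\eps}\le H/2+C^2/(2\eps)$. This gives $N/\bar\rho\ge T^-$ when the constant in $T^-$ is large enough. \qed

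\subsection*{Proof of Theorem \ref{oracle}(a)}

Apply Theorem~\ref{pop}(b) with $\zeta/2$ in place of $\zeta$. Either $T^-\le0$ or $\zeta/2\le N_0/T^-$. In both cases $T^-\le2N_0/\zeta$. By its definition, $T^-\ge cT-C/\eps\ge cT-CN_0$. \qed

\subsection*{Proof of Theorem \ref{iff}}

From now on constants may depend on $G$. By Fubini's theorem,
\begin{equation}\label{Hint}
H(\eps)=\int_\eps^\infty q(u)u^{-2}\,du .
\end{equation}
Thus (iii) says that $q(\eps)>0$ and $h(\eps)\le K/\eps$ for all $\eps>0$. For $\eps\ge\Gamma$ this holds with $K=1$. Clearly (ii) implies (i).

Assume (i). Choose $K_0\ge\max(1,\Gamma)$ such that $\PP\{D(\alpha^*)\le K_0/N\}\ge1/2$ for all $N$. In particular $q(K_0/N)>0$. Given $\eps<\Gamma$, let $N=\lceil K_0/\eps\rceil$. The function $h$ is non-increasing, so Theorem~\ref{oracle}(a) gives $h(\eps)\le h(K_0/N)\le CN\le C/\eps$. This is (iii).

Assume (iii). By \eqref{Hint}, $H'(u)\le-H(u)/(Ku)$ almost everywhere. Hence $w_j\le H(e^j\eps)/H(\eps)\le e^{-j/K}$. By \eqref{gibbs}, $\Ent\le\sum_j(jw_j+e^{-j})\le C$. Thus $T(\eps)\le C/\eps$, and Theorem~\ref{oracle}(b) gives (ii). \qed

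\subsection*{Proof of Theorem \ref{dim}}

Near $\gamma$, the function $D$ is asymptotic to a positive definite quadratic form in $d-1$ variables. Hence $q(u)\sim c_Gu^{(d-1)/2}$ as $u\to0$, for some $c_G>0$. We use \eqref{Hint} and the bound $Hw_j\le q(e^{j+1}\eps)/(e^j\eps)$.

\emph{Two categories.} Theorem~\ref{iff} gives the upper bound. For the lower bound, let $f(\theta)$ be the binomial likelihood of the recommended arm, where $\theta=\alpha^{(1)}$. Near $\gamma^{(1)}$ we have $(\log f)''\ge-CN$. So, for large $N$ and $0\le v\le N^{-1/2}$,
\[
f(\theta+v)+f(\theta-v)\ge2\sqrt{f(\theta+v)f(\theta-v)}\ge cf(\theta).
\]
Integrating over $v$ shows that the posterior density near $\gamma^{(1)}$ is at most $C\sqrt N$. Therefore every design has $\PP\{D(\alpha^*)\le x/N\}\le C\sqrt x$ for $x\le1$ and large $N$.

\emph{Three categories.} Here $H\sim c_G\log(1/\eps)$ and $\max_jw_j\le C/\log(1/\eps)$. At most $\log(1/\eps)+C$ layers are non-empty. These two facts give $\Ent=\log\log(1/\eps)+O(1)$, and so
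\[
T(\eps)\sim\eps^{-1}\log(1/\eps)\log\log(1/\eps),\qquad N/T(x\eps_N)\to x .
\]
Theorem~\ref{oracle}(b) gives the upper bound in (a). Theorem~\ref{pop}(b), with $\zeta$ arbitrarily small, gives
\[
\limsup_N\ \sup_{\rm designs}\PP\{D(\alpha^*)\le x\eps_N\}\le1-e^{-x}.
\]
For attainment, let $\zeta_N\to0$ so slowly that the constant of Theorem~\ref{pop} is $o(\log\log N)$. This choice does not involve $G$ or $x$. At $\eps=x\eps_N/(1+\zeta_N)$ we have $N/T^+\to x$, and Theorem~\ref{pop}(a) completes the proof of (b).

\emph{Four or more categories.} Now $H$ is bounded above and away from zero. With $j^*=\lfloor\log(\Gamma/\eps)\rfloor$, we have $w_j\le Ce^{-(j^*-j)/2}$ for $j\le j^*$, and $w_j=0$ for $j>j^*$. By \eqref{gibbs} with $v=j^*-j$, the entropy is bounded. Since $1/\eps=o(\eps^{-(d-1)/2})$, both $T$ and $T^-$ are of order $\eps^{-(d-1)/2}$ for each fixed $\zeta$. Theorems~\ref{oracle}(b) and \ref{pop}(b) give the stated rate. \qed

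\end{document}
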